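# When Queries Converge at the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A procedure that minimises a convex cost from noisy evaluations pays for every query it makes. On a quadratic, the excess cost $\Delta_t$ of the $t$-th query falls at best like $t^{-1/2}$. We determine which convex problems admit this exponent. Consider costs in dimension $d$ with Hölder smoothness $\beta$ and growth of order $\gamma$, and measure $\Delta_t$ in $L^r$, where $r=\infty$ means a bound on all queries at once. The optimal exponent is $1/2$ if and only if $d=1$, or $r\le2$, or $\gamma\le\beta$. The best exponent available in every dimension is exactly
$$\frac12-\frac{(1-2/r)_+\,(1-\beta/\gamma)_+}{4\beta+2}.$$
A single procedure attains it for all $\beta$, $\gamma$ and $r$ simultaneously, up to factors polynomial in $d$ and $\log t$. Without a growth condition we also find the exact exponent in each fixed dimension.

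## 1 Introduction

When a dose, a price or a machine setting is tuned by trial, each trial has consequences of its own. A small average loss is little comfort to the patient who received the one bad dose. It therefore matters how fast the trials themselves can approach the optimum.

Pearlmutter (2005) posed this question for noisy evaluations of a one-dimensional quadratic. He obtained the rate $t^{-1/2}$ and suggested that it is robust to changes in the model. Related lower bounds were proved by Cope (2009), Jamieson et al. (2012) and Shamir (2013).

For average loss the exponent has proved very robust. Total regret of order $\sqrt t$ is achievable, up to logarithms, for general convex costs (Agarwal et al., 2013; Lattimore and György, 2021). Recent work concerns the dependence on dimension (Fokkema et al., 2024; Bakhtiari et al., 2026; Rajaraman and Han, 2026) and the logarithms in the error of the final estimate (Carpentier et al., 2026).

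These guarantees allow a very bad query at a very late time. The uniform-PAC criterion of Dann et al. (2017) limits the number of bad queries. The uniform last-iterate criterion of Liu et al. (2024) bounds every query, and those authors attain it at rate $t^{-1/2}$, up to logarithms, for finite and linear bandits. Slower, moment-dependent last-iterate rates are known in zero-sum games (Fiegel et al., 2025).

Here we treat convex costs of any smoothness $\beta$ and growth order $\gamma$, under criteria that range from the mean loss ($r=1$) to a bound on every query ($r=\infty$). The table gives some of the resulting exponents. Each is the best that holds in all dimensions.

| Convex cost | $(\beta,\gamma)$ | $r\le2$ | $r=4$ | $r=\infty$ |
|---|---|---|---|---|
| Smooth, strongly convex | $(2,2)$ | 1/2 | 1/2 | 1/2 |
| Lipschitz, strongly convex | $(1,2)$ | 1/2 | 11/24 | 5/12 |
| Smooth, quartic growth | $(2,4)$ | 1/2 | 19/40 | 9/20 |
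| Smooth | $(2,\infty)$ | 1/2 | 9/20 | 2/5 |
| Lipschitz | $(1,\infty)$ | 1/2 | 5/12 | 1/3 |

Thus the square-root law extends to the second moment for all these costs. Beyond the second moment, neither strong convexity nor any finite amount of smoothness is enough by itself.

To see why, imagine a combination of drugs whose benefit improves very gently in one direction, until an unknown toxicity threshold is crossed. Early in the study we could afford to cross thresholds, but we do not know which of many directions matters. By the time the gentle slope becomes visible, we can no longer afford to overshoot.

## 2 Proof Sketch

For the lower bound we surround a small, nearly flat ball with many thresholds at independent random depths. A weak attraction selects one of them, and a convergent procedure must eventually run into it. Finding a threshold with small overshoot takes many measurements. Before the attraction can be detected, this work is divided among all the thresholds. Afterwards the permitted overshoot is too small to find even one.

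For the upper bound we walk slowly along rays from a good point and stop as soon as a rise in cost is detected. Convexity bounds the sum of squared losses on a walk, while smoothness and growth bound the largest loss. The stopping position evaluates an auxiliary convex function to small relative error. Polynomially many such evaluations halve the distance in cost to the optimum.

## 3 Detailed Derivation

Let $K\subset\mathbb R^d$ be a convex body of diameter at most 1. A *cost* is a continuous convex $f:K\to\mathbb R$ with $\max f-\min f\le1$. Write $x^*$ for a minimiser and $\Delta(x)=f(x)-f(x^*)$.

A procedure chooses $x_t\in K$ from past observations and private randomness. It observes $f(x_t)$ plus independent standard Gaussian noise. Put $\Delta_t=\Delta(x_t)$. Our upper bounds need only i.i.d. centred 1-subgaussian noise.

For $\beta\ge1$ let $k=\lceil\beta\rceil$. Let $[f]_\beta$ be the supremum, over segments parametrised by arc length, of the $(\beta-k+1)$-Hölder constant of the $(k-1)$-th derivative of $f$. For $2\le\gamma\le\infty$ and $\mu>0$, the class $\mathcal F(\beta,\gamma,\mu)$ consists of the costs with
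$$[f]_\beta\le1,\qquad \Delta(x)\ge\mu|x-x^*|^\gamma .$$
The second condition is omitted when $\gamma=\infty$.

Fix $\beta$, $\gamma$ and $1\le r\le\infty$. Call $\alpha$ *attainable* if, for every $\mu>0$, some procedure and constant $C$ satisfy the following for all $f$ in the class:

- if $r<\infty$, then $(E\Delta_t^r)^{1/r}\le Ct^{-\alpha}$ for all $t$;
- if $r=\infty$, then $P(\Delta_t\le Ct^{-\alpha}\text{ for all }t)\ge3/4$.

Let $\alpha^*$ be the supremum of the attainable exponents. Define
$$\alpha_0(r)=\frac12-\frac{(1-2/r)_+(1-\beta/\gamma)_+}{4\beta+2},\qquad p=2+\frac{d-1}{2\beta},\qquad q=\frac{2\beta+1}{\beta+1/r}.$$
When $r>2$ and $\gamma>\beta$, we have $2<q\le2+1/\beta$ and
$$\alpha_0(r)=\frac1q+\frac\beta\gamma\Big(\frac12-\frac1q\Big).\tag{1}$$

**Theorem 1.** *No $\alpha>1/2$ is attainable. If $d\ge2$, $r>2$ and $\beta<\gamma<\infty$, then neither is any $\alpha\in(1/q,1/2]$ with*
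$$\Big(1-\frac{2\beta(1/\alpha-2)}{d-1}\Big)\Big(\alpha-\frac1q\Big)>\frac\beta\gamma\Big(\frac12-\frac1q\Big).\tag{2}$$

**Proof:** Suppose $\alpha$ is attainable. Each $f$ in the class then has an event $\mathcal G$ of probability at least $3/4$ such that
$$E[\Delta_t^r;\mathcal G]\le Ct^{-r\alpha}\quad\text{for all }t.\tag{3}$$
If $r=\infty$, this holds for every finite moment. The inequalities involving $q$ are strict, so we may assume that $r$ is finite.

We use a standard consequence of the chain rule for relative entropy and Pinsker's inequality. Run the procedure on two costs, and stop after a query has been chosen but before it is answered. If the squared differences between the costs at the answered queries always sum to at most $V$, then the stopped histories differ in total variation by at most $\sqrt V/2$.

Place the origin in the interior of $K$. Constants in this proof may depend on $K,\beta,\gamma,r,\alpha$ and the constant in (3).

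*Quadratics.* Suppose $1/2<\alpha<1$. Take $f_\pm=\kappa|x\mp\theta|^2$, with $\kappa$ a small constant and $|\theta|^2=ct^{-1/2}$. Under $f_+$, (3) and Markov's inequality give probability at least $3/4-o(1)$ to the event
$$\sum_{s<t}|x_s-\theta|^2\le\sqrt t,\qquad |x_t-\theta|<|\theta| .$$
On this event $\sum_{s<t}(f_+-f_-)^2(x_s)=O(c)$. For small $c$, the event therefore has probability at least $0.7$ under $f_-$. There it forces $\Delta_t\ge\kappa ct^{-1/2}$, contradicting (3). This proves the first claim, by the leverage argument of Pearlmutter and Shamir.

*Thresholds.* Now assume (2). Choose $a\in(0,1)$ with
$$2\beta(1/\alpha-2)<(d-1)(1-a),\qquad a(\alpha-1/q)>(\beta/\gamma)(1/2-1/q).\tag{4}$$
Let $\eta\to0$, and put $\ell=\eta^a$ and $\varepsilon=\eta^\beta$. Choose $m\ge c(\ell/\eta)^{(d-1)/2}$ unit vectors $u_j$ at mutual distances at least $6\sqrt{\eta/\ell}$. Define
$$v=\frac{|x|-\ell}{\eta},\qquad s_j=\frac{\langle u_j,x\rangle-\ell}{\eta},\qquad U_j=\{v<2,\ s_j>-2\}.$$
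A point of $U_j$ satisfies $\big|x/|x|-u_j\big|^2<8\eta/\ell$. The caps $U_j$ are therefore disjoint, as in the packing of Dudley (1974).

Let $W$ be a smooth convex function with $W(w)=0$ for $w\le-1$ and $W(w)=w$ for $w\ge1$. Put $\lambda=4^\beta+2$. For $b\in([-2,-1]\cup\{\infty\})^m$ let $H_b=\sum_j(s_j-b_j)_+^\beta$ and
$$\Phi_b=\begin{cases}H_b+W(\lambda v-1-H_b),&v<2,\\ \lambda v-1,&v>1.\end{cases}$$
The two formulas agree on their overlap, because $H_b\le4^\beta$ on $\{v<2\}$. The map $(w,H)\mapsto H+W(w-H)$ is convex and nondecreasing in each argument, so $\Phi_b$ is convex. It is nonnegative, and it equals $H_b$ on $\{v\le0\}$.

We need one further property. Change $b_j$ from $\infty$ to $B$, and put $z=(s_j-B)_+\mathbf 1\{v<2\}$. Then $\Phi_b$ increases by at most $z^\beta$, and its new value is at least $z^\beta$.

To check smoothness, use the coordinates $x/\eta$. Every derivative of $v$ of positive order is bounded on $\{v>-1\}$. By disjointness, $H_b$ has bounded $C^\beta$ norm on $\{v<2\}$. Hence the derivatives of $\Phi_b$ of order $k-1$ are uniformly Hölder at distances up to 1, and are bounded if $k\ge2$. Scaling back gives $[\varepsilon\Phi_b]_\beta\le C$. Also $\varepsilon\Phi_b\le C$ on $K$.

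*Attraction.* Let $\chi$ be smooth, equal to 1 on $\{|x|\le1\}$ and to 0 on $\{|x|\ge2\}$. For $|\theta|\le\ell$ and a large constant $A$, set
$$G_\theta(x)=|x|^\gamma+\chi\big(x/(A\ell)\big)\big(|x-\theta|^\gamma-|x|^\gamma\big).$$
After rescaling by $A\ell$, the second term is $O(1/A)$ in $C^2$ on the annulus where $\chi$ varies. Thus $\nabla^2G_\theta\succeq c|x-\theta|^{\gamma-2}I$ everywhere. Integration along a segment gives
$$G_\theta(y)\ge G_\theta(x)+\langle\nabla G_\theta(x),y-x\rangle+c|y-x|^\gamma .$$
The same rescaling gives $|G_\theta-G_0|\le C\ell^\gamma$ and, since $\gamma>\beta$, $[G_\theta]_\beta\le C$.

Consequently there are constants $\kappa\in(0,0.02]$ and $\mu>0$, independent of $\eta$ and of the procedure, for which every
$$f_{b,\theta}=\kappa(\varepsilon\Phi_b+G_\theta)$$
belongs to $\mathcal F(\beta,\gamma,\mu)$.

*Four experiments.* Draw the $b_j$ independently, each equal to $\infty$ with probability $1/2$ and otherwise uniform on $[-2,-1]$. Independently draw $J$ uniformly from $\{1,\dots,m\}$ and $B$ uniformly from $[-2,-1]$. Define four laws by overwriting $b_J$ and choosing $\theta$:

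| | $\theta=0$ | $\theta=\ell u_J$ |
|---|---|---|
| $b_J=\infty$ | $P^{00}$ | $P^{01}$ |
| $b_J=B$ | $P^{10}$ | $P^{11}$ |

In all four, put $z_t=(s_J(x_t)-B)_+\mathbf 1\{v(x_t)<2\}$ and $V_t=\varepsilon^2z_t^{2\beta}$. Let $\sigma$ be the first $t$ with $V_1+\dots+V_t\ge1$. Let $T=\lfloor c\ell^{-2\gamma}\rfloor$ with $c$ small, and $T'=2\lceil C\eta^{-\gamma/\alpha}\rceil$ with $C$ large.

Switching the first superscript changes the law of the history through query $\sigma\wedge T'$ by at most $0.01$ in total variation. Switching the second changes the law through query $T$ by at most $0.01$.

*Contact is forced.* Under $P^{01}$ the minimiser is $\theta=\ell u_J$, and $|x_t-\theta|\le\eta/2$ implies $z_t\ge1/2$. By (3) and the growth condition,
$$P^{01}(\mathcal G,\ |x_t-\theta|>\eta/2)\le0.005\qquad(t>T'/2).$$
So with probability at least $0.74$, at least $T'/4$ of the first $T'$ queries have $z_t\ge1/2$. Moreover $T'\varepsilon^2\to\infty$, because $\gamma/\alpha\ge2\gamma>2\beta$. Hence, for small $\eta$,
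$$P^{01}(\sigma\le T')\ge0.74.\tag{5}$$

*Contact is unaffordable.* Put
$$h_t=(t^{-\alpha}/\varepsilon)^{q/(2\beta+1)},\qquad w_t=\min(1,t^{-\alpha}/\varepsilon)^q .$$
Since $\alpha q>1$, the two inequalities in (4) give
$$\Sigma_1:=\frac{\varepsilon^2}{m}\sum_tw_t\le\frac{C\varepsilon^{2-1/\alpha}}m\to0,\qquad \Sigma_2:=\varepsilon^2\sum_{t>T}w_t\le C\varepsilon^{2-q}T^{1-\alpha q}\to0 .$$
Call query $t$ *shallow* if $z_t\le h_t$ and *deep* otherwise. Call it *early* if $t\le T$ and *late* otherwise. This splits $\sum_{t\le\sigma\wedge T'}V_t$ into four parts. If $\sigma\le T'$, one part is at least $1/4$.

Under $P^{00}$ and $P^{01}$, the variable $B$ is independent of $J$ and the queries. Integrating over it gives
$$E[z_t^{2\beta}\mathbf 1\{z_t\le h_t\}\mid J,x_t]\le Cw_t\mathbf 1\{x_t\in U_J\}.\tag{6}$$

Under $P^{10}$ we have $\Delta_t\ge\kappa\varepsilon z_t^\beta$. Under $P^{11}$, comparison with the point $(\ell-2\eta)u_J$ gives $\Delta_t\ge\kappa(\varepsilon z_t^\beta-(2\eta)^\gamma)$. Since $\eta^\gamma/\varepsilon\to0$,
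$$\varepsilon h_{T'}^\beta\ge c\,\varepsilon(\eta^\gamma/\varepsilon)^{\beta r/(\beta r+1)}\gg\eta^\gamma .$$
Under both laws, therefore, every $t\le T'$ satisfies
$$z_t^{2\beta}\mathbf 1\{z_t>h_t\}\le C\min\big\{1,\ h_t^{-\beta(r-2)}(\Delta_t/\varepsilon)^r\big\}\mathbf 1\{x_t\in U_J\}.\tag{7}$$
By (3) and the identity $h_t^{\beta r+1}=(t^{-\alpha}/\varepsilon)^r$, the minimum in (7) has expectation at most $Cw_t$ on $\mathcal G$.

It follows that the late shallow part has expectation at most $C\Sigma_2$ under $P^{01}$. The late deep part has expectation at most $C\Sigma_2$ on $\mathcal G$ under $P^{11}$.

For the early parts, let $Q$ be the law under $f_{b,0}$ with $b$ not overwritten. Given $J=j$, the cost and the queries under $P^{00}$ or $P^{10}$ are distributed as under $Q$ conditioned on an event of probability $1/2$. The caps are disjoint, so averaging over $j$ turns the indicators in (6) and (7) into a factor $2/m$. The early shallow part thus has expectation at most $C\Sigma_1$ under $P^{00}$. The early deep part has expectation at most $C\Sigma_1$ on $\mathcal G$ under $P^{10}$.

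Apply Markov's inequality and transfer each bound to $P^{01}$. The probabilities that the parts reach $1/4$ are at most

| | early | late |
|---|---|---|
| shallow | $0.01+o(1)$ | $o(1)$ |
| deep | $0.02+0.25+o(1)$ | $0.01+0.25+o(1)$ |

These sum to $0.54+o(1)$, contradicting (5). ∎

**Corollary 1 (Bounds on the Exponent).** *Let $d\ge2$, $r>2$ and $\beta<\gamma\le\infty$. Then $\alpha^*<1/2$. If $d\ge4$, then $\alpha^*\le\alpha_0(r)+1/(3d-9)$. If $\gamma=\infty$, then $\alpha^*\le\max(1/p,1/q)$.*

**Proof:** Suppose first that $\gamma$ is finite. Condition (2) holds strictly at $\alpha=1/2$, and hence for slightly smaller $\alpha$. For $\alpha>1/q$, its first factor exceeds $(d-3)/(d-1)$. Together with (1) and $\alpha_0(r)-1/q\le1/6$, this gives the second claim.

If $\max(1/p,1/q)<\alpha\le1/2$, the left side of (2) is positive, so (2) holds for large finite $\gamma$. That class is contained in the class with $\gamma=\infty$. This proves the last claim, which implies the other two when $\gamma=\infty$. ∎

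**Note:** For $\gamma=2$ the costs constructed above are strongly convex. Already in the plane, (2) rules out a bound $\Delta_t=O(t^{-0.47})$ on all queries for strongly convex Lipschitz costs.

From now on $\delta\in(0,1/4]$ and $L_t=d+\log(t/\delta)$. The letter $C$ denotes absolute constants, while $C'$ may depend on $\beta,\gamma,\mu,r$.

**Theorem 2 (Optimal Algorithm).** *There is a procedure, depending only on $K$ and $\delta$, with the following properties for all $\beta,\gamma,\mu$ and all $f\in\mathcal F(\beta,\gamma,\mu)$. For every finite $r$ and every $t$,*
$$(E\Delta_t^r)^{1/r}\le C'L_t^C\,t^{-\alpha_0(r)}.$$
*With probability at least $1-\delta$, for all $t$,*
$$\Delta_t\le C'L_t^C\,t^{-\alpha_0(\infty)}\qquad\text{and}\qquad\sum_{s\le t}\Delta_s^2\le L_t^C .$$

**Proof:** Smoothness enters through one inequality. If $x$, $y$ and $y+h(y-x)$ lie in $K$ and $0<h\le1/k$, then
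$$\Delta(y+h(y-x))\le2^{k-1}\max\{\Delta(x),\Delta(y)\}+(h|y-x|)^\beta.\tag{8}$$
Indeed, the $k$-th finite difference with step $h(y-x)$ ending at this point is at most $(h|y-x|)^\beta$. Its other nodes lie on $[x,y]$, where $\Delta$ is between 0 and the stated maximum.

Fix $\tau\in(0,1/2]$ and $\Lambda\ge\Lambda_0+d+\log(1/\tau)$, with $\Lambda_0$ a large absolute constant. Write $\bar\alpha=\alpha_0(\infty)$. We construct a routine, *Descend*, which starts at a given point and makes at most $\Lambda^C/\tau^2$ queries. With probability at least $1-e^{-\Lambda}$ it has two properties.

- **(A)** For any cost and any starting point, its output has $\Delta\le3\tau$.
- **(B)** If $f\in\mathcal F(\beta,\gamma,\mu)$ and the starting point has $\Delta\le6\tau$, its queries satisfy $\sum\Delta^2\le\Lambda^C$ and $\max\Delta\le C'\Lambda\tau^{2\bar\alpha}$.

*The radial function.* By John's theorem, choose an origin and an auxiliary Euclidean norm $\|\cdot\|$ whose unit ball satisfies $\mathbb B\subset K\subset d\,\mathbb B$. Given a current point $x$, put $c=(1-\tau)x$. Then $c+\tau\mathbb B\subset K$ and $\Delta(c)\le\Delta(x)+\tau$. For $y\in\mathbb R^d$ define
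$$\psi_y(s)=f(c+sy)-f(c)+\tau(s-1),$$
$$S(y)=\max\{s\ge0:\ c+sy\in K,\ \psi_y(s)\le0\},\qquad R(y)=1/S(y).$$
This is the radial transformation of Renegar (2016).

The inequality $R(y)\le\lambda$ holds exactly when
$$y\in\lambda(K-c)\quad\text{and}\quad\lambda\big(f(c+y/\lambda)-f(c)-\tau\big)+\tau\le0 .$$
These conditions are jointly convex in $(y,\lambda)$, so $R$ is convex.

For $s\|y\|\le\tau$, convexity gives $f(c+sy)-f(c)\le s\|y\|/\tau$. Thus $R(y)\le1+\|y\|/\tau^2$, and so the convex function $R$ is $\tau^{-2}$-Lipschitz.

The maximum of $S$ is $S^*=1+\Delta(c)/\tau\le2/\tau$. It is attained at $y^*=(x^*-c)/S^*$, and $\|y^*\|\le2d$. Put $R^*=1/S^*$.

*Evaluating $R$ by a walk.* Let $\Lambda^{-C}\le\zeta\le1/4$ and $\|y\|\le\exp(\Lambda^C)$. Put
$$n_0=\Big\lceil\Big(\frac{9\Lambda}{\zeta\tau}\Big)^2\Big\rceil,\qquad N=\Big\lceil\frac{4n_0}\zeta\Big\rceil,\qquad s_i=\frac{e^{i/N-1}}{1+\|y\|/\tau^2}.$$
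At step $i=0,1,\dots$, do the following.

1. Stop if $c+s_iy\notin K$ or $s_i>2/\tau$.
2. Query $c+s_iy$ and $c$, and form the resulting unbiased estimate of $\psi_i=\psi_y(s_i)$.
3. Stop if, for some $n$, the last $n$ estimates of this walk sum to more than $2\Lambda\sqrt n$.

On stopping at step $i$, return $\hat R=1/s_i$. The walk always takes at most $\Lambda^C/\tau^2$ steps.

Descend will make at most $\Lambda^C$ walks. The noise in $n$ consecutive estimates exceeds $2\Lambda\sqrt n$ in absolute value with probability at most $2e^{-\Lambda^2}$. With probability at least $1-e^{-2\Lambda}$ this happens for no window, and we work on that event.

The walk cannot stop while $s_i\le S(y)$, and in particular not while $i\le N$. The convex function $\psi_y$ starts at $-\tau$, so it increases once it is positive. Hence, whenever step $i$ is reached,
$$\psi_{i-n}\le4\Lambda/\sqrt n\qquad(1\le n\le i).\tag{9}$$
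A queried position $s\ge(1+\zeta/2)S(y)$ has $\psi_y(s)\ge\zeta\tau/2$ by convexity. Applying (9) with $n=n_0$ shows that the stopping position is at most $(1+\zeta/2)e^{\zeta/4}S(y)$. Therefore
$$(1-\zeta)R(y)\le\hat R\le R(y).\tag{10}$$

*Losses on a walk.* Suppose $\Delta(c)\le7\tau$. Then $\Delta(c+s_iy)\le8\tau+(\psi_i)_+$. Apply (9) at the last queried step, and bound the loss at that step by 1. This gives $\sum\Delta^2\le\Lambda^C$.

For the largest loss, only steps $i>N$ matter. By (9), the point at step $i-N$ has $\Delta\le9\tau$. The growth condition and $s_i=es_{i-N}$ then give $|s_iy|\le C'\tau^{1/\gamma}$, which also holds when $\gamma=\infty$.

Apply (8) to $c$ and $c+s_{i-n}y$, with $h=e^{n/N}-1$. Since $N\ge\tau^{-2}$, for $n\le N/(2k)$ we obtain
$$\Delta(c+s_iy)\le C'\Big(\tau+\Lambda n^{-1/2}+\big(n\tau^{2+1/\gamma}\big)^\beta\Big).$$
Take $n=\lceil\tau^{-4\bar\alpha}/(4k)\rceil$. This is admissible unless $\tau^{-2}<4k$, in which case the desired bound is trivial. Because $\beta(2+1/\gamma-4\bar\alpha)\ge2\bar\alpha$, the loss is at most $C'\Lambda\tau^{2\bar\alpha}$.

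*Minimising $R$.* We use the shallow-cut ellipsoid method (Grötschel et al., 1988). Its basic step is that the part of the unit ball with $y_1\le1/(4d)$ lies in an ellipsoid of relative volume at most $e^{-1/(8d)}$, with centre in the ball and semi-axes at most 2. Our cuts come from finite differences at a random point, an idea of Lee et al. (2018), adapted here to relative errors.

Put $\omega=\tau/2\le R^*$. On the ball $\mathcal T=y^*+(\tau^3/8)\mathbb B$ we have $R\le\frac54R^*$. Start from $(2d+1)\mathbb B$ and perform $I=\lceil Cd^2\Lambda\rceil$ cuts, enough to make the volume smaller than that of $\mathcal T$.

At each cut use coordinates in which the current ellipsoid is the unit ball. In these coordinates $R$ is $A$-Lipschitz, with $A=(2d+1)2^I\tau^{-2}$. Set
$$\Psi(w)=\operatorname{arsinh}(w/\omega),\quad \rho=\frac1{8d^{3/2}},\quad\vartheta=\frac1{1000d^{3/2}},\quad\xi=\frac{\vartheta\rho}{2dI\Psi(A)},\quad\zeta=\vartheta\xi .$$
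Then $\zeta\ge\Lambda^{-C}$, and all points evaluated have auxiliary norm at most $\exp(\Lambda^C)$, as the walk requires.

Draw $z$ uniformly from $[-\rho,\rho]^d$. Let $D_i(z)=(R(z+\xi\mathbf e_i)-R(z))/\xi$, and let $\hat g_i$ be the same quotient computed from $\hat R$. The cut retains $\{y:\langle\hat g,y\rangle\le\|\hat g\|/(4d)\}$. If $\hat g=0$, cut in any direction.

The variable $\Psi(D_i(z))-\Psi(D_i(z-\xi\mathbf e_i))$ is nonnegative by convexity. Its integral over $z_i$ telescopes, so its mean is at most $\xi\Psi(A)/\rho$. With probability at least $1-1/(2I)$, all $d$ of these variables are at most $\vartheta$. Call $z$ *regular* in that case.

Let $z$ be regular and let $g$ be a subgradient of $R$ at $z$. Since $D_i(z-\xi\mathbf e_i)\le g_i\le D_i(z)$, we have $|D_i(z)-g_i|\le2\vartheta(\omega+|g_i|)$. By (10), $|\hat g_i-D_i(z)|\le\vartheta(R(z)+|D_i(z)|)$. Together these give
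$$|\hat g_i-g_i|\le4\vartheta\big(R(z)+|g_i|\big).$$

Suppose also that $R(z)>\frac32R^*$ and that the ellipsoid contains $\mathcal T$. Every $y\in\mathcal T$ then has $\langle g,y-z\rangle\le-R(z)/6$, so $\|g\|\ge R(z)/12$. It follows that
$$\|\hat g-g\|\le52\sqrt d\,\vartheta\|g\|\le\frac{\|g\|}{19d}\le\frac{\|\hat g\|}{18d}.$$
Hence $\langle\hat g,y\rangle\le\langle\hat g,z\rangle+2\|\hat g-g\|\le\|\hat g\|/(4d)$ on $\mathcal T$, and the cut preserves $\mathcal T$.

This cannot happen $I$ times. So a run in which every $z$ is regular evaluates a point with $R\le\frac32R^*$. Each run is of this kind with conditional probability at least $1/2$. Make $\lceil4\Lambda\rceil$ runs, and let $\hat y$ be the point with the smallest returned value $\hat R$.

By (10), $s=(1-\zeta)/\hat R$ satisfies $S^*/2\le s\le S(\hat y)$. The point $x^+=c+s\hat y$ therefore lies in $K$, and
$$\Delta(x^+)\le\Delta(c)+\tau-\tau S^*/2\le\Delta(x)/2+\tau .$$
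If a failure puts $x^+$ outside $K$, keep $x$.

Descend repeats this update $\lceil\log_2(1/\tau)\rceil$ times, which gives (A). From a starting point with $\Delta\le6\tau$, every centre has $\Delta(c)\le7\tau$, which gives (B). The failure probability is at most $e^{-2\Lambda}+2\Lambda2^{-4\Lambda}\le e^{-\Lambda}$.

*Epochs.* In epoch $j\ge1$ take $\tau_j=2^{-j}$ and $\Lambda_j=\Lambda_0+d+j^2+\log(1/\delta)$. Let $n_j=\lceil\Lambda_j^C4^j\rceil$ bound the number of queries made by Descend.

The epoch lasts $2n_j$ rounds. Descend starts from the previous epoch's output, after a delay drawn uniformly from $\{0,\dots,n_j-1\}$. All other rounds of the epoch query that starting point. The first starting point is arbitrary, and the theorem's bounds are trivial during the first epoch.

For $t$ in epoch $j$ we have $\Lambda_j\le L_t^C$ and $\tau_j^2\le L_t^C/t$. All epochs succeed with probability at least $1-\delta$. In that case (A) and (B) give both bounds that hold for all $t$.

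For the moments, let $\mathcal E$ be the event that epochs $j-1$ and $j$ succeed. Property (A) holds from any starting point, so earlier failures are irrelevant. On $\mathcal E$ we have $\Delta_t\le C'\Lambda_j\tau_j^{2\bar\alpha}$.

The sequence of queries made by Descend is independent of the delay. Each of them therefore falls at time $t$ with probability at most $1/n_j$, and
$$E[\Delta_t^2;\mathcal E]\le36\tau_j^2+\Lambda_j^C/n_j\le L_t^C/t .$$
Also $P(\mathcal E^c)\le2e^{-(j-1)^2}\le C'\tau_j^r$. For $r\ge2$, the claim now follows from $1+(r-2)\bar\alpha=r\alpha_0(r)$. For $r<2$ it follows from Jensen's inequality. ∎

**Note:** The procedure is not told $\beta$, $\gamma$, $\mu$ or $r$. They enter only the analysis, through the choice of window length in (9) and of the moment.

In one or two dimensions there is another option, which is to map the whole set of nearly optimal points.

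**Theorem 3 (Low Dimensions).** *Let $d\le2$ and fix $\beta$. There is a procedure such that, for every cost with $[f]_\beta\le1$, the bound $\Delta_t\le C'L_t^Ct^{-1/p}$ holds for all $t$ with probability at least $1-\delta$. The same bound holds for $(E\Delta_t^r)^{1/r}$ for every finite $r$.*

**Proof:** Write $\mathcal L(a)=\{x\in K:\Delta(x)\le a\}$ and $M=2^{k+1}+1$. By (A) and rescaling, a convex function of bounded oscillation on a convex body can be minimised to accuracy $a$ with $a^{-2}$ queries in that body, up to logarithmic factors. Averaging estimates its values at the same cost. We first assume that all such calls succeed.

*Refinement.* Let $a\le1$. Suppose $D\subset K$ is a convex body that contains a minimiser, with $\Delta\le4Ma$ on $D$. Using only queries in $D$, we find a convex polygon $P$ (an interval if $d=1$) such that
$$\mathcal L(a)\cap D\subset\operatorname{int}P,\qquad\Delta\le Ma\ \text{ on }P\cap K.\tag{11}$$
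The construction follows Dudley (1974).

Choose coordinates with $\mathbb B\subset D\subset2\mathbb B$. By convexity, $\mathcal L'=\mathcal L(a)\cap D$ contains a ball of radius $\rho=1/(4M)$. Put $h=a^{1/\beta}/k$ and $\nu=\rho h/6$. Let $Z$ be a $\sqrt\nu$-net of the sphere of radius 4, with $|Z|\le C'a^{-(d-1)/(2\beta)}$.

For $z\in Z$ and $s\in[0,6]$, consider
$$F_s(x)=f(x)+(4a/\nu)(\|x-z\|-s)_+ .$$
Its oscillation on $D$ is at most $C'$, since $\beta\ge1$. Find a point $y$ minimising it to within $a/2$, and estimate $F_s(y)-f(x^*)$ to within $a/2$. *Accept* $s$ if the estimate is at most $2a$.

Every $s\ge\operatorname{dist}(z,\mathcal L')$ is accepted. Acceptance implies $\Delta(y)\le4a$ and $\|y-z\|\le s+\nu$. In particular 6 is accepted and 0 is not. Bisection therefore produces $y_z\in D$ with
$$\Delta(y_z)\le4a,\qquad\|y_z-z\|\le\operatorname{dist}(z,\mathcal L')+2\nu .$$

Let $Q$ be the convex hull of the $y_z$. Suppose $x\in\mathcal L'$ is at distance $w>0$ from $Q$, and let $u$ be the unit vector pointing from the nearest point of $Q$ to $x$. Choose $z\in Z$ within $\sqrt\nu$ of the point where the ray from $x$ in direction $u$ meets the sphere. Then $\langle z-x,u\rangle\ge1$, and
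$$\langle z-x,u\rangle+w\le\|z-y_z\|\le\|z-x\|+2\nu\le\langle z-x,u\rangle+\tfrac52\nu .$$
Thus $\mathcal L'\subset Q+\frac52\nu\mathbb B$. Comparing support functions shows that $Q$ contains a ball of radius $\rho/2$, so $Q-Q\supset\rho\mathbb B$.

Set $P=Q+h(Q-Q)$. It contains $Q+6\nu\mathbb B$, which gives the first half of (11). Each of its points has the form $y+h(y-x)$ with $x,y\in Q$, so (8) gives the second half. The polygon has at most $2|Z|$ vertices. The number of queries is $|Z|a^{-2}\le C'a^{-p}$, up to logarithmic factors.

*Epochs.* Put $a_j=4^{-j}$, and let $P_0$ contain $K$ in its interior. Epoch $j$ first tests $P_{j-1}$. It estimates, to within $a_j/4$, the minimum of $f$ on $P_{j-1}\cap K$ and on each nonempty intersection of a facet with $K$. The test passes if $P_{j-1}\cap K$ has interior and every facet estimate exceeds the first estimate by more than $2a_j$.

If $\mathcal L(4a_j)\subset\operatorname{int}P_{j-1}$, the test passes. If the test passes, then $f>\min_{P_{j-1}\cap K}f+a_j$ on the facets. By convexity the same holds outside the polygon, so $\mathcal L(a_j)\subset P_{j-1}$.

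Take $D_0=P_{j-1}\cap K$ if the test passes, and $D_0=K$ otherwise. For $i=1,\dots,j$, refine $D_{i-1}$ at level $a_i$, and intersect the resulting polygon with $D_{i-1}$ to obtain $D_i$. By (11), each $D_i$ contains $\mathcal L(a_j)$ and satisfies the hypothesis of the next refinement. Let $P_j$ be the last polygon. Whatever happened in earlier epochs,
$$\mathcal L(a_j)\subset\operatorname{int}P_j,\qquad\Delta\le Ma_j\ \text{ on }P_j\cap K .$$
If a failed call leaves some step undefined, end the computation and set $P_j=P_0$.

Choose the confidence parameters so that epoch $j$ fails with probability at most $\delta e^{-j^2}$. Pad it, by repeating one of its queries, to a fixed length of order $(j+\log(1/\delta))^Ca_j^{-p}$. If epochs $j-1$ and $j$ succeed, all queries of epoch $j$ lie in $P_{j-1}\cap K$ and have $\Delta\le4Ma_j$. Both claims now follow as in Theorem 2. ∎

**Corollary 2 (Classification).** *For all $\beta\ge1$, $2\le\gamma\le\infty$ and $1\le r\le\infty$:*

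1. *$\alpha^*=1/2$ if and only if $d=1$, or $r\le2$, or $\gamma\le\beta$.*
2. *In every dimension $\alpha^*\ge\alpha_0(r)$, and for $d\ge4$ also $\alpha^*\le\alpha_0(r)+1/(3d-9)$. Hence $\inf_d\alpha^*=\alpha_0(r)$.*
3. *If $\gamma=\infty$, then $\alpha^*=\max\{\alpha_0(r),\ 2\beta/(4\beta+d-1)\}$, which equals $\alpha_0(r)$ for every $d\ge3$.*

**Proof:** Theorem 1 and Corollary 1 bound $\alpha^*$ from above, and Theorems 2 and 3 bound it from below. For $d\ge3$ we have $p\ge2+1/\beta$, so $1/p\le\alpha_0(r)$. ∎

## 4 Discussion

Pearlmutter's leverage argument limits the rate because queries must be spread out to be informative. Theorem 1 exhibits a second obstruction: queries must also travel through territory not yet known to be harmless. The two factors in $\alpha_0$ say when this matters. The factor $1-\beta/\gamma$ is positive when the cost can rise much more steeply than it is required to. The factor $1-2/r$ is positive when rare large losses are penalised. Detecting a loss $\epsilon$ takes about $\epsilon^{-2}$ measurements, so it contributes $\epsilon^{r-2}$ to the summed $r$-th powers of the losses, and $r=2$ is the neutral case.

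Theorem 2 also gives a uniform-PAC guarantee. With probability $1-\delta$, for all $\epsilon$ at once, the number of queries ever made with loss above $\epsilon$ is at most $C'\epsilon^{-2}(d+\log(1/\epsilon\delta))^C$. Liu et al. (2024) showed that a particular algorithm can be near-optimal in this sense without being so in the last-iterate sense. For the classes of Corollary 1, that gap cannot be closed by any algorithm.

The slower exponents are a price of missing gradients. With bounded noisy subgradients, the iterates of projected gradient descent have loss of order $t^{-1/2}$, up to logarithms and with high probability, for every Lipschitz convex cost (Harvey et al., 2019). For such costs, gradients leave the exponent of total regret unchanged but improve the exponent of query convergence.

Some questions remain open. When $r>2$ and $\beta<\gamma<\infty$, we have located the exponent in a fixed dimension $d\ge2$ only within an interval, whose length is $O(1/d)$. The lower bounds concern guarantees that hold uniformly over a class, and particular costs can be easier. Finally, we have not optimised the powers of $d$ and $\log t$ in Theorem 2, which are larger than those in the best regret bounds.
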